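# The Cost of a Worst-Case Guarantee: EXPTIME-Hardness of High-Precision Probabilistic Planning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To maximize the expected utility of the total reward subject to a bound that must hold on every run, planners usually add the accumulated reward to the state. The resulting model is exponential in the bit length of the rewards. We show that no polynomial-time method can replace this construction, even for approximation to high precision.

We consider infinite-horizon, goal-directed Markov Decision Processes with strictly negative rewards written in binary. Fix any nondecreasing utility function and a rational worst-case bound. Unless the utility is constant above the bound, computing the optimal value to $\ell$ bits is EXPTIME-hard. Without a bound, the same is true for every nondecreasing utility that is neither affine nor exponential. In all these cases it follows, with no complexity assumption, that no deterministic algorithm is polynomial in the input size and $\ell$.

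As an application, we prove that the stochastic shortest path problem with a hard deadline $\Lambda$ is EXPTIME-complete. For every fixed $0<\nu<1$, it stays hard when both the deadline and the expected cost may be exceeded by $\Lambda^{1-\nu}$.

**Keywords:** Planning, Utility Functions, Worst-Case Constraints, Computational Complexity

## 1. INTRODUCTION

An agent that plans in a Markov Decision Process (MDP) can express its attitude to risk through a utility function on the total reward, or by forbidding outcomes below a given level. Ermon, Gomes, Selman and Vladimirsky [5] combined the two. They encoded the constraint as a utility of $-\infty$, and computed optimal policies by Dynamic Programming over pairs of a state and a *wealth*, the reward accumulated so far.

The number of wealth levels is exponential in the length of the input. Three classical criteria avoid it: linear utility, exponential utility and the pure worst case. It is natural to ask whether there are others, and whether a guarantee can be added to a tractable criterion at little cost. One might also hope that the difficulty concerns only exact optimality. In ordinary discounted MDPs, for instance, each further digit of the value is cheap.

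We answer these questions for the infinite-horizon model of [5], which has goal states and strictly negative rewards. For every fixed nondecreasing utility and rational or absent bound, outside the three classical cases, choosing between two actions is EXPTIME-hard. This holds even when their values are promised to differ by $2^{-\ell}$, with $\ell$ given in unary (Theorem 2). The utility need not be continuous, concave or computable. Since P $\ne$ EXPTIME, the lower bound is unconditional. In particular, one worst-case constraint takes linear utility from P to EXPTIME-completeness. This settles the complexity of the *beyond worst-case* shortest path problem [4, 18], and also holds for its approximation (Theorem 3).

The proof turns the wealth into a general-purpose memory. Transitions cannot depend on the wealth, so the planner announces its binary digits, and an occasional test penalizes false announcements. Two obstacles arise. A monotone utility gives the planner a strong reason to choose cheap moves, whatever the tests say. We cancel this incentive exactly. Also, replacing an adversary by coin flips over exponentially many steps leaves only a doubly exponentially small difference in value. We avoid this loss by running an interactive proof inside the MDP.

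The precision in our results is exponentially fine relative to the range of the utility. They do not exclude algorithms that are polynomial in the inverse of the error.

## 2. RELATED WORK

The special role of linear and exponential utilities is classical [16, 10]. Marthe, Garivier and Vernade [15] characterize the objectives that Dynamic Programming can optimize without changing the state space. Such results limit one family of algorithms, whereas ours apply to all deterministic algorithms. On the positive side, Hoy and Nikolova [11] give an additive approximation scheme for routing with general utilities, based on adaptive discretization.

Bruyère, Filiot, Randour and Raskin [4] study the minimization of expected cost under a sure bound. They give a pseudo-polynomial algorithm and prove NP-hardness; see also [18]. The closest lower bounds are those of Haase and Kiefer [8], for the probability of staying within a budget. They prove PSPACE-hardness for a single budget inequality, and EXPTIME-completeness for Boolean combinations of inequalities. They leave the single inequality open, and identify doubly exponentially small path probabilities as the obstacle. Theorem 3 resolves this case too. Bertrand et al. [2] prove PSPACE-hardness for discounted rewards with a piecewise-constant, non-monotone utility. Balaji et al. [1] prove that finding an exactly optimal action is EXPTIME-complete when the horizon is written in binary, and Littman [13] proves EXPTIME-completeness for propositionally described MDPs. Our MDPs are explicit, and our hardness holds with a gap for each fixed criterion outside the classical cases.

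We borrow several ideas. Computing with the difference of two values appears in [1] and in the work of Piribauer and Baier [17]. Exits whose probability grows with the cost of a move are used in [8], where they give an approximate incentive over polynomially many steps. That exponential time has public-coin proofs with a polynomial-space, exponential-time verifier is due to Fortnow and Lund [6]. We include a version of their result, using the sum-check protocol [14] layer by layer as in [7]. The new ingredients are bit tests built from an arbitrary non-classical criterion, and an exact cancellation that can be repeated indefinitely.

## 3. PROBLEM DEFINITION

An MDP has finitely many states and actions, with rational transition probabilities and rewards $r(s,a,s')$ written in binary. There is an absorbing goal state with reward zero, and all other rewards are strictly negative. Policies may be randomized and history-dependent. We write $w_T$ for the sum of the first $T$ rewards.

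**Criteria.** A *criterion* $(U,L)$ consists of a nondecreasing function $U:\mathbb R\to\mathbb R$ and a bound $L\in\mathbb Q\cup\{-\infty\}$. As in [5], let $U_e(w)=U(w)$ for $w>L$ and $U_e(w)=-\infty$ otherwise. The optimal value from state $s$ with wealth $w$ is

$$V(s,w)=\sup_\pi\ \lim_{T\to\infty}\mathbb E^{s,\pi}\,[U_e(w+w_T)].$$

The limit exists by monotonicity. A policy with finite value respects the bound on every run.

We call $(U,L)$ *separable* if $U$ is constant on $(L,\infty)$, or if $L=-\infty$ and $U$ is affine or of the form $A+A'e^{\gamma w}$. In these cases the wealth can be dropped from the state. The first is a shortest path game, solvable in polynomial time [12]. The affine case is also polynomial [3], and the exponential case has a multiplicative Bellman equation on the original states [10].

**The decision problem.** For a fixed criterion, an instance of $\mathrm{COMPARE}(U,L)$ is an MDP $M$, an initial wealth, an initial state with two actions, and an integer $\ell$ in unary. The optimal values of the two actions are promised to be finite and to differ by at least $2^{-\ell}$. The question is which action is better. The size $|M|$ includes the initial wealth.

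This problem can be solved by approximating optimal values within $2^{-\ell-2}$, or by finding the first action of a deterministic $2^{-\ell-1}$-optimal policy. Its lower bounds therefore apply to both tasks.

Our constructions will use rewards of both signs. The following lemma removes them.

LEMMA 1. *Consider an MDP with rewards of either sign. Suppose that every policy reaches the goal almost surely from every state, and that each cycle outside the goal has total reward at most $-h$, for a given rational $h>0$. Define values by applying $U_e$ to the final wealth. In polynomial time one can compute numbers $\varphi(s)$ and strictly negative rewards such that the new value at $(s,w+\varphi(s))$ is the old value at $(s,w)$.*

PROOF. Let $S$ be the state set and $\eta=h/(|S|+1)$. After adding $\eta$ to every reward outside the goal, all cycles remain negative. Let $\varphi(s)$ be the largest modified reward of a path from $s$ to the goal. The new rewards $r(s,a,s')+\varphi(s')-\varphi(s)$ are at most $-\eta$. By telescoping, every run that reaches the goal keeps its final wealth. Monotone convergence identifies the limit defining $V$ with the expected final utility. □

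## 4. READING THE WEALTH

Fix a non-separable criterion. The constructions below use finitely many rational constants that depend on it, and never evaluate $U$.

### 4.1 Gadgets and Signals

A *gadget* is an acyclic MDP with an entry state. We use the same letter for a gadget and for its optimal value as a function of the entry wealth. This function is nondecreasing. The goal itself is the gadget $U_e$. From gadgets $F$ and $G$, a constant number of new states gives

$$F(w+r),\qquad pF(w)+(1-p)G(w),\qquad \max\{F(w),G(w)\},$$

for rational $r$ and rational $p\in(0,1)$. Subgadgets are shared. Intermediate states separate outcomes that have the same successor but different rewards.

A reward can be drawn uniformly from an arithmetic progression of $H$ terms with $O(\log H)$ states. If $H$ is even, a fair coin selects one half. If $H$ is odd, we first split off the last term.

A *signal* is a difference $f=F^+-F^-$ of two gadgets, called its *components*, on a range where both are finite. Signals can be shifted, and they can be negated by exchanging the components. For $f=F^+-F^-$ and $g=G^+-G^-$,

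$$\tfrac12\max\{f,g\}=\max\Big\{\tfrac{F^++G^-}{2},\tfrac{F^-+G^+}{2}\Big\}-\tfrac{F^-+G^-}{2}.\tag{1}$$

Thus $\frac12\max\{f,g\}$ and $\frac12\min\{f,g\}$ are signals. Their components stay within the range of the original components.

### 4.2 Thresholds

We first construct a signal that changes sign at one place.

LEMMA 2. *There are rationals $\rho,\kappa>0$ and $x<y$ with $x-\rho>L$, and a real $\theta\in(-\rho/2,\rho/2)$, with the following property. For every integer $N\ge 2$ and $h=\rho/N$, one can construct a signal $g$ in time polynomial in $\log N$. On $[-4\rho,4\rho]$ its components take values in $[U(x),U(y)]$, and*

$$g(w)\ge\kappa h\ \text{ if } w\ge\theta+h/16,\qquad g(w)\le-\kappa h\ \text{ if } w\le\theta-h/16.$$

PROOF. **Finite $L$.** Choose $L<x_1<y_1$ with $U(x_1)<U(y_1)$. Take rationals $x_0\in(L,x_1)$ and $y_0>y_1$, and a rational $p\in(0,1)$ with $(1-p)U(y_1)+pU(L)>U(x_1)$. Define the gadget

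$$Y(w)=\max\{U_e(w+x_0),\ (1-p)U_e(w+y_0)+pU_e(w+L)\}.\tag{2}$$

The second option is feasible exactly when $w>0$. Hence $Y(0-)\le U(x_1)<Y(0+)$, and $Y$ has a jump $J=Y(0+)-Y(0-)>0$.

Choose $\rho$ so small that $x_0-15\rho>L$, $Y(14\rho)\le Y(0+)+J/4$ and $Y(-14\rho)\ge Y(0-)-J/4$. Put

$$g(w)=Y(w)-\tfrac12\big[Y(w+10\rho)+Y(w-10\rho)\big].\tag{3}$$

Then $g\ge 3J/8$ on $(0,4\rho]$ and $g\le-3J/8$ on $[-4\rho,0)$. The claim holds with $\theta=0$, $x=x_0-14\rho$, $y=y_0+14\rho$ and any positive rational $\kappa\le3J/(8\rho)$.

**$L=-\infty$.** Call a function *elementary* if it has the form $A+A'(e^{\gamma w}-1)/\gamma$, read as $A+A'w$ when $\gamma=0$. By assumption $U$ is not elementary. For $t=1,\frac12,\frac13,\dots$ let

$$U_t(w)=\mathbb E\,U(w+t\xi_1+t\xi_2),$$

where $\xi_1,\xi_2$ are independent and uniform on $[0,1]$. Each $U_t$ is nondecreasing and continuously differentiable. As $t\to0$, it converges pointwise to the right limit $\bar U(w)=U(w+)$.

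Some $U_t$ is not elementary. Otherwise, let $\gamma_t$ be its exponent, and pick an interval of length $d$ on which $\bar U$ has a positive increment. The increments of $U_t$ on this interval and its two neighbors form a geometric progression with ratio $e^{\gamma_td}$. All three converge, and the middle one has a positive limit. So both $e^{\gamma_td}$ and $e^{-\gamma_td}$ converge, and $\gamma_t$ has a finite limit. The other two parameters then converge as well. Thus $\bar U$ is elementary and continuous, which gives $U=\bar U$, a contradiction.

Fix a non-elementary $\Phi=U_t$. Choose a rational $R$ such that $E(w)=\Phi(w+R)-\Phi(w-R)$ is positive on $[-1,1]$. For rational $r$, consider

$$\psi_r(w)=\frac{\Phi(w+r)-\Phi(w)}{E(w)},\qquad |w|<1.$$

Suppose every $\psi_r$ is constant. By continuity this holds for all real $r$, and differentiating in $r$ gives $\Phi'(w+r)=\Phi'(r)E(w)/E(0)$. Since $\Phi'$ is not identically zero, it is positive everywhere. The increments of the continuous function $\log\Phi'$ then depend only on their length, so $\log\Phi'$ is affine. This makes $\Phi$ elementary, a contradiction.

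Hence some $\psi_r$ has nonzero derivative on an interval, and takes a rational value $\lambda$ at a point of that interval. The function

$$\chi(w)=\pm\frac{\Phi(w+r)-\Phi(w)-\lambda E(w)}{1+|\lambda|}$$

vanishes at this point, with positive derivative for the right choice of sign. It is a difference of two convex combinations of rational shifts of $\Phi$. Choose $\rho$ and $\kappa$ so that $\chi'\ge32\kappa$ within distance $5\rho$ of the zero. After a rational shift, the zero is at some $\theta\in(-\rho/2,\rho/2)$.

Finally, replace each $\xi_i$ by $\lfloor H\xi_i\rfloor/H$. This turns $\Phi$ into a gadget $\Phi_H$ with $O(\log H)$ states, and monotonicity gives

$$\Phi(w-2t/H)\le\Phi_H(w)\le\Phi(w).$$

Since $\Phi$ is locally Lipschitz, some $H=O(N)$ turns $\chi$ into a signal $g$ with $|g-\chi|\le\kappa h$ on $[-4\rho,4\rho]$. At distance at least $h/16$ from $\theta$ we have $|\chi|\ge2\kappa h$, which proves the two inequalities. All arguments of $U$ lie in a fixed bounded interval $[x,y]$. □

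### 4.3 Bit Tests

For an integer $z$ and $0\le i<m$, let $\mathrm{bit}_i(z)$ be the $i$-th binary digit of $z\bmod 2^m$. Since we do not know $\theta$, we work with two interleaved grids of wealth levels. They are given by the *offsets* $o\in\{0,-h/2\}$.

LEMMA 3. *Let $N\ge\max\{4,2^m\}$ be a power of two. In time polynomial in $\log N$, one can construct gadgets $K$ and $T_{i,b}$, for $0\le i<m$ and $b\in\{0,1\}$, with the following property. For each offset $o$ there are an integer $j_o$ and a number $\alpha_o\in[0,U(y)-U(x)]$ such that, whenever $w=o-kh$ with an integer $0\le k<N$,*

$$T_{i,b}(w)=K(w)-\alpha_o\,\mathbf 1[\mathrm{bit}_i(k+j_o)\ne b].\tag{4}$$

*Both gadget values lie in $[U(x),U(y)]$, and $\max_o\alpha_o\ge\kappa\rho/(16N^2)$.*

PROOF. Applying (1) twice gives the signal

$$f(w)=F^+(w)-F^-(w)=\tfrac14\max\{0,\min\{g(w),-g(w-3h/4)\}\}$$

on $[-3\rho,3\rho]$. It is nonnegative and vanishes outside $(\theta-h/16,\ \theta+13h/16)$. That interval is shorter than $h$, so it contains at most one point $o+j_oh$ of each grid, and $|j_o|<N$. Set $\alpha_o=f(o+j_oh)/(4N)$. If there is no such point, set $\alpha_o=j_o=0$.

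On $[\theta+h/16,\ \theta+11h/16]$ we have $f\ge\kappa h/4$. This interval is longer than $h/2$, so it meets one of the grids. This gives the lower bound on $\max_o\alpha_o$.

Both gadgets draw an integer $u$ uniformly from $[-2N,2N)$ and receive reward $uh$. Then $K$ enters $F^+$. The gadget $T_{i,b}$ enters $F^+$ if $\mathrm{bit}_i(u)=b$, and $F^-$ otherwise. It draws the digits of $u+2N$ one at a time and remembers only digit $i$.

From $w=o-kh$, every resulting wealth lies in $[-3\rho,3\rho]$. The only draw at which $F^+$ and $F^-$ can differ is $u=k+j_o$, and this value belongs to $[-2N,2N)$. Equation (4) follows. □

## 5. INFINITE HORIZON LOWER BOUNDS

### 5.1 Guarded Counter Machines

Let $C=2^{m+1}$ and $\delta=1/C$. A *guarded machine* has a finite state set $Q$ and an integer counter $z$. Every state has at least one action. An action consists of a *guard* $(i,b)$ and two equally likely outcomes $(q',c)$, with integers $1\le c<C$. An outcome moves the machine to $q'$ and adds $c$ to the counter.

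Taking an action when $\mathrm{bit}_i(z)\ne b$ is a *violation*. The run continues after a violation. Define

$$X(q,z)=\min_\pi\ \mathbb E^{q,z,\pi}\sum_{t\ge0}(1-\delta)^t\,\mathbf 1[\text{violation at step }t].$$

The next lemma is essentially the theorem of Fortnow and Lund [6]. We give a proof to fix the parameters.

LEMMA 4. *Let $\mathcal E$ be a binary language decided by a one-tape Turing machine in time $2^n$ for all large $n$. For large $n$, one can construct in time $\mathrm{poly}(n)$ a guarded machine with $m=O(n^2)$ and states $q_0,q_1$ such that, for every $z$,*

$$X(q_e,z)=0\ \text{ if } e=\mathbf 1[\omega\in\mathcal E],\qquad X(q_e,z)\ge\tfrac14\ \text{ otherwise}.$$

*Here $\omega$ may be either a given word of length $n$, or the $n$ low-order bits of $z$.*

PROOF. For some $n'=n+O(1)$, the computation fits in a table with $2^{n'}$ rows and $2^{n'}$ cyclically indexed columns. We may assume that the answer is the symbol in column $0$ of the last row. Each entry is a fixed function of three neighboring entries in the previous row.

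Work modulo the least prime above $2^{2n'}$, and represent the local rule by a polynomial $R$ of constant degree. Let $P_t$ be the multilinear extension of row $t$ in $n'$ variables. Let $W$ be the multilinear extension of the indicator that $(u_1,u_2,u_3)$ are the columns $(v-1,v,v+1)$. Then

$$P_{t+1}(v)=\sum_{u_1,u_2,u_3\in\{0,1\}^{n'}}W(v,u_1,u_2,u_3)\,R\big(P_t(u_1),P_t(u_2),P_t(u_3)\big),\tag{5}$$

because both sides are multilinear in $v$ and agree on Boolean points.

A verifier starts with the claim that the answer is $e$. It reduces a claimed value of $P_{t+1}$ at one point to a claimed value of $P_t$ at one point. All its random challenges are uniform in $\{0,\dots,2^{2n'}-1\}$.

1. It runs the sum-check protocol on (5). For each of the $3n'$ variables in turn, the prover sends the partial sum as a polynomial of constant degree in that variable. The verifier checks that its values at $0$ and $1$ add up to the current claim. It then fixes the variable to a random challenge, and takes the value there as the new claim.
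2. This leaves a claim about the summand at points $u_1,u_2,u_3$. Let $\gamma$ be the curve of degree at most two that passes through them at $0,1,2$. The prover sends a polynomial of degree at most $2n'$, alleged to be $P_t\circ\gamma$. The verifier uses its values at $0,1,2$ to check the claim. It continues with the alleged value of $P_t(\gamma(s))$ for a random challenge $s$.

The verifier checks the final claim about $P_0$ itself. It evaluates $P_0$ and $W$ by summing over all columns.

An honest prover always establishes a true claim. To support a false claim, the prover must send a wrong polynomial, and this agrees with the correct one at no more points than the degree bound. The probability that a false claim ever becomes true is therefore at most $2^{n'}\cdot O(n)/2^{2n'}<\frac12$. Each message is stored before the next challenge is drawn, so the prover may see the entire configuration at all times.

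The verifier stores $O(n)$ field elements and runs in time $2^{O(n)}$. Implement it on a binary tape of $m=O(n^2)$ cells, with the head position in the control state. The tape will be $z\bmod 2^m$.

To scan cell $i$, the machine offers actions with guards $(i,0)$ and $(i,1)$. Replacing the announced bit $b$ by $b'$ adds $c=2^m+(b'-b)2^i$. The prover's bits are further choices of action, and the verifier's coins are the two outcomes. The machine first clears all work cells, and writes $\omega$ if the word is given. On acceptance it loops forever, with both guards for cell $0$ available and $c=2^m$. On rejection it forces the guards $(0,0)$ and $(0,1)$ in succession, again with $c=2^m$, so one of them is violated.

If the claim is true, a policy can avoid all violations. Otherwise, note that a run is a faithful interaction up to its first violation. Every policy thus commits a violation within $2^m$ steps with probability at least $\frac12$. Since $(1-\delta)^{2^m}\ge\frac12$, we get $X\ge\frac14$. □

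### 5.2 Simulation by an MDP

Given a guarded machine, apply Lemma 3 with $N=C^4$. To *pay* $c$ will mean to receive reward $-ch$. We build an MDP from the gadgets, the states in $Q$, and one more state $d$. We call the states in $Q\cup\{d\}$ *loop states*. They have the following actions.

- **At $d$.** With probability $\delta$, enter $K$. Otherwise pay $C$ and return to $d$.
- **At $q\in Q$.** There is one action for each machine action. Let $(i,b)$ be its guard, and draw its outcome $(q',c)$. With probability $1-\delta$, pay $c$ and move to $q'$. Otherwise draw $r$ uniformly from $\{0,\dots,C-1\}$ and pay $r$. Then enter $T_{i,b}$ if $r=0$, enter $K$ if $0<r<c$, and move to $d$ if $r\ge c$.
- **At every loop state.** The planner may also *quit*, moving to the goal with reward $x$.

This MDP has size polynomial in that of the machine and in $m$. Every cycle pays at least $1$. Every action at a loop state, other than quitting, enters a gadget with probability at least $C^{-2}$. So Lemma 1 applies. We state the result before the wealth shift of that lemma, and write $\Omega=U(y)-U(x-\rho)$.

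THEOREM 1. *For each offset $o$ there is a function $B_o$ such that, for all $q\in Q$ and all integers $0\le k<C$,*

$$\Big|\,V(q,o-kh)-B_o(k)+\frac{\alpha_o}{C^2}\,X(q,k+j_o)\Big|\le 2\Omega e^{-C/4}.\tag{6}$$

PROOF. Fix $o$, and index the wealth $o-kh$ by $k$. We first solve an *ideal* model without quitting. In this model, for every $k\ge0$, entering $K$ ends the run with payoff

$$\bar K(k)=K\big(o-\min\{k,N-1\}h\big).$$

Entering $T_{i,b}$ ends it with payoff $\bar K(k)-\alpha_o\mathbf 1[\mathrm{bit}_i(k+j_o)\ne b]$. By (4), these are the true gadget values when $k<N$.

The ideal value $D(k)$ of state $d$ is the bounded solution of

$$D(k)=\delta\bar K(k)+(1-\delta)D(k+C).\tag{7}$$

Define $B_o(k)=\frac1C\sum_{r=0}^{C-1}D(k+r)$. For every $1\le c<C$,

$$B_o(k)=(1-\delta)B_o(k+c)+\frac\delta C\Big[\sum_{r=0}^{c-1}\bar K(k+r)+\sum_{r=c}^{C-1}D(k+r)\Big].\tag{8}$$

To see this, expand $B_o(k+c)$ and multiply by $C$. For $c\le r<C$, the term $D(k+r)$ has total coefficient $(1-\delta)+\delta=1$ on the right. For $0\le r<c$, the terms $(1-\delta)D(k+r+C)$ and $\delta\bar K(k+r)$ add up to $D(k+r)$ by (7).

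Identity (8) says that the exits compensate exactly for the cost $c$, whatever the shape of $\bar K$. Let $\bar V$ be the ideal optimal value, and put $\Delta(q,k)=\bar V(q,k)-B_o(k)$. Subtracting (8) from the Bellman equation gives

$$\Delta(q,k)=\max_{a}\Big\{-\frac{\alpha_o}{C^2}\mathbf 1[a\text{ is a violation at }k+j_o]+(1-\delta)\,\mathbb E\,\Delta(q',k+c)\Big\}.$$

This equation has a unique bounded solution, namely $\Delta(q,k)=-\alpha_oC^{-2}X(q,k+j_o)$.

It remains to compare $V$ with $\bar V$. Call a run *long* if it reaches a loop state with $k\ge N/2$. Each step raises $k$ by at most $C$, so a long run that starts at $k<C$ takes at least $C^3/4$ steps without entering a gadget. Under every ideal policy, this has probability at most

$$(1-C^{-2})^{C^3/4}\le e^{-C/4}.$$

A run that is not long enters its gadget at an index below $N$.

For the lower bound on $V$, follow an optimal ideal policy, play the gadgets optimally, and quit as soon as the run becomes long. The wealth is then at least $-\rho$. Since $x-\rho>L$, quitting is feasible and yields at least $U(x-\rho)$. Ideal payoffs are at most $U(y)$, so $V\ge\bar V-\Omega e^{-C/4}$.

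For the upper bound, take any policy in the real MDP. Let an ideal policy copy it until it quits or the run becomes long, and then continue arbitrarily. If the ideal run is not long, there are two cases.

- Both runs enter the same gadget. The conditional real payoff is then at most the ideal one.
- The real run has quit with payoff at most $U(x)$. The ideal run receives a true gadget value, which is at least $U(x)$.

If the ideal run is long, its payoff is at least $U(x)-\alpha_o\ge U(y)-2\Omega$. The conditional real payoff is at most $U(y)$, because gadgets are nondecreasing and are entered with wealth at most $0$. Hence $V\le\bar V+2\Omega e^{-C/4}$. □

### 5.3 Hardness of Approximation

THEOREM 2. *Let $(U,L)$ be any non-separable criterion.*

*(a) $\mathrm{COMPARE}(U,L)$ is EXPTIME-hard under polynomial-time many-one reductions.*

*(b) No deterministic algorithm solves it in time $\mathrm{poly}(|M|)\cdot2^{c_0\sqrt\ell}$, where $c_0>0$ is a constant independent of the criterion.*

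*(c) Suppose $L$ is finite, and $U$ can be evaluated to $\ell$ bits in time exponential in $\ell$ and the length of its rational argument. Then the problem is solvable in exponential time.*

PROOF. Let $\mathcal E$ be as in Lemma 4. By padding, it can be chosen EXPTIME-complete. Given a word $\omega$ of length $n$, build its guarded machine and the MDP of Section 5.2. Add an initial state with wealth $0$ and actions $e=0,1$. Action $e$ draws an offset $o$ uniformly, receives reward $o$, and moves to $q_e$. Define

$$B^*=\tfrac12\big(B_0(0)+B_{-h/2}(0)\big),\qquad \Gamma=\frac{\kappa\rho}{128\,C^{10}}.$$

Lemma 4 holds for every initial counter, so the unknown integers $j_o$ do not matter. For large $n$, the error in (6) is at most $\Gamma/8$. By Lemma 3, the larger $\alpha_o$ is at least $\kappa\rho/(16C^8)$. Theorem 1 therefore shows that action $e$ has a finite value $v_e$ with

$$v_e\ge B^*-\Gamma/8\ \text{ if } e=\mathbf 1[\omega\in\mathcal E],\qquad v_e\le B^*-7\Gamma/8\ \text{ otherwise}.\tag{9}$$

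The gap is at least $2^{-\ell}$ for $\ell=10m+O(1)=O(n^2)$. Lemma 1 makes the rewards strictly negative, and finitely many small inputs can be handled directly. This proves (a).

For (b), the time hierarchy theorem [9] gives a language $\mathcal E$ as in Lemma 4 that cannot be decided in time $2^{c_1n}$, for some $c_1>0$. For large $n$ our reduction has $|M|=\mathrm{poly}(n)$ and $\ell\le c_2n^2$. Here $c_2$ depends only on $\mathcal E$, since the criterion contributes an additive constant to $\ell$. Take $c_0=c_1/(2\sqrt{c_2})$.

For (c), only exponentially many wealth levels above $L$ are reachable, and each step outside the goal lowers the wealth. Evaluate $U$ at these levels within $2^{-\ell-2}$, and run the Dynamic Programming algorithm of [5] in exact arithmetic. Maximizing and averaging do not increase the error. □

For finite $L$ and utilities that can be evaluated as in (c), this is a complete classification. The problem is in P if $U$ is constant above $L$, and is EXPTIME-complete otherwise.

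The optimal policy depends on the history only through the wealth [5]. The next result shows that this dependence is unlikely to have a short description, even approximately.

COROLLARY 1. *Let $(U,L)$ be non-separable, and suppose that EXPTIME does not have polynomial-size circuits. There are MDPs of size $\mathrm{poly}(n)$, each with a state $s$ and a set of wealth levels of $\mathrm{poly}(n)$ bits, and precisions $\ell=O(n^2)$, for which the following holds. No polynomial-size circuit family maps every such wealth level to an action at $s$ whose value is within $2^{-\ell}$ of optimal.*

PROOF. Take $\mathcal E$ to be EXPTIME-complete, and use the machine of Lemma 4 that reads $\omega$ from its counter. Let the two actions at $s$ lead to $q_0$ and $q_1$. Choose the offset with the larger $\alpha_o$, and the wealth levels $o-kh$ for $0\le k<2^m$, shifted as in Lemma 1. By (6), the better action wins by more than $\Gamma$. It tells whether the $n$ low-order bits of $k+j_o$ belong to $\mathcal E$. Hard-wiring $o$, $j_o$ and the shift would give polynomial-size circuits for $\mathcal E$. □

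## 6. STOCHASTIC SHORTEST PATHS

We now consider MDPs with positive integer costs written in binary, and two standard threshold problems.

- The *deadline problem* [4, 18] has integer inputs $\Lambda$ and $\mu$. It asks for a policy that reaches the goal with cost at most $\Lambda$ on every run, and has expected cost at most $\mu$.
- The *budget problem* [8] has an integer input $\Lambda$ and a rational input $\tau$. It asks for a policy that reaches the goal with cost at most $\Lambda$ with probability at least $\tau$.

They correspond to the constrained linear utility and the target-level utility of [5].

THEOREM 3. *Both problems are EXPTIME-complete under polynomial-time many-one reductions. Moreover:*

*(a) For each fixed $0<\nu<1$, it is EXPTIME-hard to distinguish positive instances of the deadline problem from instances in which every policy with worst-case cost at most $\Lambda+\Lambda^{1-\nu}$ has expected cost above $\mu+\Lambda^{1-\nu}$.*

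*(b) The budget problem remains EXPTIME-hard when the optimal probability is promised to differ from $\tau$ by at least $2^{-\ell}$, with $\ell$ given in unary.*

PROOF. Membership follows from the pseudo-polynomial algorithms in [4, 8]. For hardness we keep only action $1$ in (9), and show that $B^*$ can be approximated efficiently.

For the deadline problem, take $U(w)=w$ and $L=0$. With $x_0=1$, $y_0=4$ and $p=\frac12$, the gadget (2) is $Y(w)=w+1+\mathbf 1[w>0]$ near $0$. For the budget problem, take $U(w)=\mathbf 1[w\ge0]$ and $L=-\infty$. Here we use (3) with $Y=U$, since that construction needs only the jump at $0$.

In both cases $Y$ is affine on each side of $0$, with a common slope $\sigma\in\{0,1\}$. Averages and maxima preserve the form $\sigma w+\text{constant}$. So the gadget $F^+$ of Lemma 3 has this form on each of $[-3\rho,-h]$ and $[h,3\rho]$. Its values are computable exactly, and so is $\bar K(0)$, by summing arithmetic progressions. Also,

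$$K(w)-K(w-h)=\frac{F^+(w+2\rho-h)-F^+(w-2\rho-h)}{4N}$$

is the same rational number $\sigma'\in[0,\Omega]$ at all $w=o-kh$ with $0\le k\le N-2$. Thus $\bar K(k)=\bar K(0)-\sigma'\min\{k,N-1\}$.

By (7), $B_o(0)=\mathbb E\,\bar K(r+CG)$. Here $r$ is uniform on $\{0,\dots,C-1\}$, and $G$ is independent of $r$ with $\Pr[G=j]=\delta(1-\delta)^j$. Since $G$ is memoryless, dropping the minimum changes this expectation by at most

$$2\Omega C^2(1-\delta)^{N/C}\le2\Omega C^2e^{-C^2}.$$

After dropping it, the expectation is $\bar K(0)-\sigma'\big((C-1)/2+C(C-1)\big)$. For large $n$ we thus obtain a rational $\hat B$ with $|\hat B-B^*|\le\Gamma/8$.

Set $\tau=\hat B-\Gamma/2$. By (9), the value is at least $\tau+\Gamma/4$ if $\omega\in\mathcal E$, and at most $\tau-\Gamma/4$ otherwise. Apply Lemma 1, subdivide transitions so that costs depend only on actions, and clear denominators. For the budget problem this proves (b).

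For the deadline problem we obtain an integer deadline $\Lambda_0$, and a known gap $\Gamma_0>0$ between the expected costs in the two cases. Both have polynomial bit length. Multiply all costs by an integer $Z$, and put $\Lambda=Z\Lambda_0$. For fixed $\nu$, some $Z$ of polynomial bit length satisfies

$$\Lambda^{1-\nu}+1<Z\min\{1,\Gamma_0\}.$$

All total costs are multiples of $Z$, so relaxing the deadline by $\Lambda^{1-\nu}$ admits no new policy. Let $\mu$ be the scaled upper bound on the expected cost in the positive case, rounded up. In the negative case the optimal expected cost exceeds $\mu+\Lambda^{1-\nu}$. This proves (a). □

## 7. CONCLUSIONS

We have shown that, in infinite-horizon MDPs with strictly negative binary rewards, high-precision planning is EXPTIME-hard for every fixed non-separable criterion. A worst-case guarantee creates this difficulty for every nondecreasing utility that is not constant above the bound, including linear utility. Without a guarantee, any departure from the affine and exponential forms has the same effect. In both cases the planner can be made to run an arbitrary exponential-time computation, with its wealth as the verifier's memory.

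Two questions remain open here. For error $\varepsilon$, our unconditional bound is $2^{c_0\sqrt{\log(1/\varepsilon)}}$, and we do not know whether it can be raised to a power of $1/\varepsilon$. Also, our MDPs have random successor states. The proof does not cover the road networks in the experiments of [5], where only the travel times are random.
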